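# The Accuracy Threshold of Meta-Stackelberg Learning: Polynomial and Exponential Sample Complexity without the PL Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a meta-Stackelberg game, a defender pre-trains a policy and adapts it by one policy-gradient step of size $\eta$, computed from $N$ trajectories. Li et al. learn first-order equilibria of strictly competitive games of this kind to any accuracy $\varepsilon$, assuming a Polyak–Łojasiewicz (PL) condition on the post-adaptation payoff. This work determines, up to a polylogarithmic factor, the accuracy that polynomially many trajectories can deliver without that assumption. We consider finitely many attack types, bounded returns, smooth defense policies and a compact convex set of meta policies. The threshold is $\nu=\eta^2$ for tabular Markov attackers with a fixed horizon, and $\nu=\eta^3+\eta^2/N$ for attackers who randomize over a finite library of attacks. For $\varepsilon\ge C\nu$, a Hessian-free algorithm needs polynomially many trajectories. For $\varepsilon=\nu/K$, every randomized algorithm needs $2^{K^{\Omega(1)}}$ trajectories in the worst case, even on zero-sum games of size at most $K$ with one attack type and horizon three. The lower bound is a reduction from a recent query lower bound for min-max optimization.

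## I. Introduction

A federated learning server has to choose its defense before it knows which poisoning attack it will face. Li et al. [1], following [2], model this as a Bayesian Stackelberg Markov game (BSMG) in which the defender commits to a meta policy and a gradient adaptation rule. Each attack type responds to both. For strictly competitive games, their main theorem finds an $\varepsilon$-meta first-order Stackelberg equilibrium ($\varepsilon$-meta-FOSE) in $O(\varepsilon^{-2})$ iterations of $O(\varepsilon^{-4})$ samples each.

That theorem assumes a PL condition in the attacker's parameters, and its authors note that the support for it is empirical. One might hope to remove it. Against a fixed defense, the attacker solves a Markov decision process (MDP), which has hidden convex structure [4]. Against an adapting defense, however, the attack also shapes the defender's update. The question is how much of the structure survives.

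We show that it survives to a precise order in $\eta$, and that this order depends on how the attacker is modeled.

| Attacker | Threshold $\nu$ | $\varepsilon\ge C\nu$ | $\varepsilon=\nu/K$ |
|---|---|---|---|
| Tabular Markov policy | $\eta^2$ | polynomial | $2^{K^{\Omega(1)}}$ |
| Portfolio (mixture over a library) | $\eta^3+\eta^2/N$ | polynomial | $2^{K^{\Omega(1)}}$ |

*Table 1: Worst-case number of trajectories for an $\varepsilon$-meta-FOSE under Assumptions 1 and 2. The constant $C$ depends on the policy's smoothness and, in the first row, on the horizon.*

**The contributions** are as follows.

- We construct a surrogate payoff that matches the post-adaptation payoff and its first derivatives up to $O(\nu)$, and in which the attacker's problem is an ordinary MDP or a linear program (Lemma 2). Simply ignoring adaptation gives only $O(\eta)$.
- We obtain a Hessian-free algorithm for $\varepsilon\ge C\nu$ that needs no PL condition. Its attack policies are also global $\varepsilon$-best responses (Theorem 1).
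- We prove an unconditional exponential lower bound below the threshold (Theorem 2). It covers all trajectory-based algorithms, including those that estimate Hessians.
- For portfolio attackers, we show that computing even one best response becomes intractable at the same threshold (Theorem 3).

Section V reviews earlier work, and the proofs are in the Appendix.

## II. Meta-Stackelberg Framework

### A. The Game

The game has horizon $H$, a finite set $\Xi$ of attack types, and a prior $Q$ whose smallest mass is $Q_{\min}>0$. In state $s^t$, the defender draws $a^t\sim\pi(\cdot|s^t;\theta)$ and the attacker simultaneously chooses $b^t$. A type-dependent kernel then draws the defender's reward $r^t$ and the next state. States record the time, and rewards include any discounting. We write $R(\tau)=\sum_t r^t$ for the return of a trajectory, $q$ for its law, and $J(\theta,\phi,\xi)=\mathbb E_qR$ for the value under attack policy $\phi$. We often omit $\xi$.

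**Assumption 1 (Strict competitiveness).** The attacker's reward is a decreasing affine function of the defender's. We normalize it to $-r^t$.

**Assumption 2 (Regularity).** The density $\pi$ is positive and four times continuously differentiable in $\theta\in\mathbb R^n$. There is $B\ge1$ such that, for every trajectory and every $\theta$,
$$\sum_t|r^t|\le1,\qquad \sum_t\|\nabla_\theta^k\log\pi(a^t|s^t;\theta)\|\le B\quad(k=1,\dots,4).$$

The policy-gradient estimate $X(\tau)=R(\tau)\sum_t\nabla_\theta\log\pi(a^t|s^t;\theta)$ has norm at most $B$ and mean $g=\nabla_\theta J$. Let $\hat g$ be its average over $N$ independent trajectories under $(\theta,\phi)$. For $\eta\in[0,1]$, the post-adaptation payoff of [1] is
$$\mathcal L(\theta,\phi)=\mathbb E\,J(\theta+\eta\hat g,\phi).$$
The defender maximizes it and the attacker minimizes it. As in [1], the meta policy lies in a compact convex set $\Theta$, and the adaptation step is not projected.

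### B. Attack Policies

*a) Markov attackers.* The states and the attacker's actions are finite, and $\phi$ is the table $\phi(b|s)$. For this class, $\nu:=\eta^2$.

*b) Portfolio attackers.* The attacker has a finite library of attacks, each of which may be adaptive and history dependent. There are finitely many initial states. At the start of each trajectory, the attacker draws a library entry from $\phi(\cdot|s^1)$. The state and action spaces are otherwise arbitrary. For this class, $\nu:=\eta^3+\eta^2/N$.

In both classes, $\phi$ ranges over a product of simplices $\Phi$ with $m$ coordinates. The symbols $C$ and $O(\cdot)$ denote constants that depend only on $B$ and, for Markov attackers, on $H$.

### C. Equilibrium and Sampling

**Definition 1.** A pair $(\theta,\{\phi_\xi\})\in\Theta\times\Phi^{|\Xi|}$ is an *$\varepsilon$-meta-FOSE* if
$$\langle\nabla_\theta\mathbb E_{\xi\sim Q}\mathcal L(\theta,\phi_\xi,\xi),\theta'-\theta\rangle\le\varepsilon,\qquad \langle\nabla_\phi\mathcal L(\theta,\phi_\xi,\xi),\phi_\xi-\phi'\rangle\le\varepsilon$$
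for all $\xi$, all $\theta'\in\Theta$ with $\|\theta'-\theta\|\le1$, and all $\phi'\in\Phi$ with $\|\phi'-\phi_\xi\|\le1$.

Definition 3 of [1] displays the defender's inequality type by type, while the proofs there treat the average, as we do. Our lower bounds use one type, where the two versions agree.

An algorithm knows $\Theta,\Phi,Q,\pi,\eta$ and $N$. It repeatedly chooses any $\theta\in\mathbb R^n$, a type and an attack policy, and observes one trajectory.

## III. Learning above the Threshold

### A. A Surrogate for Adaptation

A *line* through $(\theta,\phi)$ is either $(\theta+tu,\phi)$ with $\|u\|\le1$, or $(\theta,\phi+t(\phi'-\phi))$ with $\phi'\in\Phi$. A dot denotes the derivative along a line at $t=0$. We first remove the sampling noise. Let $\mathcal L_0(\theta,\phi)=J(\theta+\eta g,\phi)$.

**Lemma 1.** *Along every line, $|\mathcal L-\mathcal L_0|+|\dot{\mathcal L}-\dot{\mathcal L}_0|\le C\eta^2/N$.*

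Next we give the defender an auxiliary variable $v$ with $\|v\|\le B$. Set $\lambda=1$ for Markov attackers and $\lambda=4$ for portfolio attackers, and define
$$S(\theta,v,\phi)=\lambda J(\tilde\theta,\phi)-(\lambda-1)J(\theta,\phi)-\eta\|v\|^2,\qquad \tilde\theta=\theta+\frac{2\eta}{\lambda}v .$$
Its derivatives involve only ordinary policy gradients:
$$\nabla_\theta S=\lambda\nabla J(\tilde\theta,\phi)-(\lambda-1)\nabla J(\theta,\phi),\qquad\nabla_vS=2\eta\,(\nabla J(\tilde\theta,\phi)-v).\tag{1}$$

**Lemma 2.** *Whenever $\|v\|\le B$, we have $S\le\mathcal L+C\nu$. Along every line, with $v$ held fixed,*
$$|\mathcal L-S|+|\dot{\mathcal L}-\dot S|\le C(\nu+\|\nabla_vS\|).$$

With $\lambda=1$, minimizing $S$ over $\phi$ means solving the MDP against the fixed defense $\tilde\theta$. The choice $\lambda=4$ also matches the $\eta^2$ term of $\mathcal L_0$. It makes $S$ a difference of two values, which is no longer an MDP but is still affine in a portfolio.

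### B. Proximal Meta-Stackelberg Learning

Let $\omega=(\theta,\{v_\xi\})$ range over $\Omega=\Theta\times\{\|v\|\le B\}^{|\Xi|}$. Put
$$F(\omega,\phi)=\mathbb E_{\xi\sim Q}S(\theta,v_\xi,\phi_\xi,\xi),\qquad V(\omega)=\min_\phi F(\omega,\phi).$$
Then $|F|\le C$, and $F$ is $\ell$-smooth in $\omega$ for a constant $\ell$. A *mixture* of attack policies draws one of them afresh for each trajectory, so $F$ extends linearly to mixtures.

**Algorithm 1.** *Input:* $\delta\in(0,1)$ and $\omega_1\in\Omega$. Set $T=\lceil1/\delta\rceil$ and $I=\lceil1/\delta^2\rceil$.

1. For $k=1,\dots,T$:
   - Let $\Omega_k=\{\omega\in\Omega:\|\omega-\omega_k\|\le1\}$, $F_k=F-\ell\|\omega-\omega_k\|^2$, and $\omega^1=\omega_k$.
   - For $i=1,\dots,I$:
     - Learn attacks $\phi^i$ with $F(\omega^i,\phi^i)\le V(\omega^i)+\delta$ in conditional expectation.
     - Estimate $\nabla_\omega F_k(\omega^i,\phi^i)$ through (1), using two fresh trajectories per type.
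     - Obtain $\omega^{i+1}$ by an ascent step of size $I^{-1/2}$, projected onto $\Omega_k$.
   - Let $\omega_{k+1}$ be the average of $\omega^1,\dots,\omega^I$, and $\bar\phi_k$ the uniform mixture of $\phi^1,\dots,\phi^I$.
2. Draw $k$ uniformly. Return the $\theta$-part of $\omega_k$ together with $\bar\phi_k$. For Markov attackers, first replace each type's mixture by its empirical action frequencies in each state, sampled against $\tilde\theta_\xi$.

**Theorem 1.** *Under Assumptions 1 and 2, for either attacker class, there is a constant $C$ such that the following holds for all $\varepsilon\in(0,1)$ with $\varepsilon\ge C\nu$. With a suitable $\delta$, Algorithm 1 uses $\mathrm{poly}(m,1/Q_{\min},1/\varepsilon)$ trajectories. With probability at least $2/3$, it returns an $\varepsilon$-meta-FOSE that also satisfies*
$$\mathcal L(\theta,\phi_\xi,\xi)\le\min_{\phi\in\Phi}\mathcal L(\theta,\phi,\xi)+\varepsilon\quad\text{for every }\xi .$$

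The number of trajectories does not depend on $n$ or on the diameter of $\Theta$. We have not optimized its degree in $1/\varepsilon$, which is larger than the one in [1]. At $\eta=0$ the theorem covers every $\varepsilon$, so the obstruction in the next section is caused by adaptation.

## IV. Lower Bounds below the Threshold

### A. Two Gadgets

Both examples make the attacker's loss concave in some direction, with strength proportional to $\nu$.

Fix a smooth function $\psi$ with bounded derivatives, such that $|\psi|\le3/4$ and $\psi(w)=w$ on $[-\frac12,\frac12]$. A *sign with parameter $w$* is a $\pm1$ variable with mean $\psi(w)$, drawn independently of everything else.

A *gadget* is a final part of the game with its own defense parameters $w$, which are zero in the meta policy. Entry into it does not depend on the defense. A trajectory that enters receives a single reward, of size at most $1/2$. We write $\Gamma(\phi)$ for the gadget's contribution to $\mathcal L$.

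*a) Gadget A.* A trajectory enters with probability $1/2$, carrying a label $j$ and a sign $b$. The defender draws signs $a_0,a$ with parameters $w_0,w_j$ and receives
$$r=\tfrac18(-1+a_0+\alpha ba-ba_0a),\qquad\alpha=\eta/32.$$

**Lemma 3.** *Let $\sigma_j=\mathbb E[b\,\mathbf 1\{\text{entry with label }j\}]$. Then $\Gamma=\mathrm{const}-\kappa\|\sigma\|^2$, where $2^{-16}(\eta^3+\eta^2/N)\le\kappa\le1$.*

Suppose there is one label and the attacker chooses $b$. The uniform attack is then stationary but not optimal. Thus the PL condition fails for every $\eta>0$, already with two attack actions.

*b) Gadget B.* A trajectory enters with each label $j\in[d]$ with probability $1/(2d)$, carrying a sign $b$ of conditional mean $y_j$. Fix $0<\beta\le1/(32d)$, and set
$$h=\eta\beta,\qquad\chi=3+1/N,\qquad\mu=\sqrt{\chi h}.$$

The defender draws a sign $a_1$ with parameter $w_{j1}$. With probability $1/2$, the game ends with a reward of mean $4d\beta a_1$. Otherwise it moves to the state $(j,\bar b)$, where $\bar b=a_1b$.

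In that state, the attacker draws a sign $b'$ with mean $p_j+\bar be_j$. The pairs with $|p_j|+|e_j|\le1$ describe exactly the Markov policies on the two states $(j,\pm1)$. The defender draws signs $a_2,a_3$ with parameters $w_{j2},w_{j3}$, and the game ends with a reward of mean
$$4d\beta\,[(a_2-2h)b'+a_2+\mu a_3\bar bb'].$$
All rewards in this gadget take the values $\pm1/2$, which is possible because the means are smaller than $1/2$ in size.

**Lemma 4.** *Let $\eta>0$ and $\gamma=\chi\eta^2\beta^3/2$. Suppose that $\langle\nabla_{(p,e)}\Gamma,(p,e)-(p',e')\rangle\le\gamma\beta$ for all feasible $(p',e')$. Then $\|\nabla_y\Gamma+\gamma y\|_\infty\le C\gamma\sqrt\beta$, with $C$ absolute.*

### B. Main Lower Bounds

**Theorem 2.** *There are absolute constants $B_0,K_0,c>0$ with the following property. Fix either attacker class, $\eta\in(0,1]$, $N\ge1$ and $K\ge K_0$. Consider the zero-sum games with one attack type and $H\le3$ that satisfy Assumption 2 with $B=B_0$ and have $m,n,\operatorname{diam}\Theta\le K$. Any randomized algorithm that finds a $(\nu/K)$-meta-FOSE of every such game with probability at least $2/3$ uses at least $2^{K^c}$ trajectories in the worst case.*

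Take $K=\log^{2/c}(1/\nu)$. As $\nu\to0$, the bound exceeds every polynomial in $m$, $n$, $\operatorname{diam}\Theta$ and $1/\varepsilon$. Hence the accuracy in Theorem 1 is optimal up to a polylogarithmic factor. In particular, no adaptation batch size removes the threshold.

*Remark 1.* In the hard games, $\Theta$ is a box that fixes the gadget parameters at zero before adaptation. Context parameters are treated the same way in [23]. The lower bound uses this constraint, and we make no claim for unconstrained meta policies.

The difficulty is not confined to first-order equilibria.

**Theorem 3.** *Fix a rational $\eta\in(0,1]$ and $N\ge1$, and let $\nu=\eta^3+\eta^2/N$. The input is an integer $K$ in unary and an explicitly listed zero-sum game with one portfolio attacker, $H=2$ and $B\le B_0$. Finding $\phi$ with $\mathcal L(0,\phi)\le\min_{\phi'}\mathcal L(0,\phi')+\nu/K$ is NP-hard. Unless $\mathrm{FPT}=\mathrm W[1]$, it cannot be done in time $t(K)\cdot(\text{input size})^{O(1)}$ for any computable $t$.*

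By contrast, Theorem 1 with $\Theta=\{0\}$ finds a $C\nu$-best response efficiently.

## V. Related Works

### A. Meta-Learning and Meta-Stackelberg Games

The finite-batch objective comes from [8], and its Stackelberg version from [1], [2]. Expansions in $\eta$ go back to the analysis of Reptile [9]. Moreau envelopes are an established meta-learning objective [12]. Our surrogate combines such an envelope with $J$, using weights that preserve the attacker's structure and, for portfolios, cancel one more order of $\eta$.

Error floors of order $\eta$ are known for methods that drop the Hessian [10], [11]. Those floors belong to particular algorithms and disappear when curvature is estimated. The floor in Theorem 2 applies to every algorithm with a polynomial sample budget.

### B. Min-Max Optimization

Lower bounds under PL or strong convexity assumptions are polynomial [19], [20]. Exponential query bounds were proved for jointly constrained problems in [7] and for product domains in [3]. Theorem 2 relies on [3], and tying two variables together by a quadratic penalty is a familiar device in that literature.

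These results do not apply directly here, since a portfolio attacker's payoff is linear before adaptation. The new step is to find exactly how much nonconvexity adaptation can create. The closest threshold result we know is [18], which studies Taylor surrogates when one player's domain is small.

Algorithm 1 combines two standard ideas: proximal iterations for nonconvex–concave problems [13], and no-regret play against best responses [14].

### C. Strategizing against Learners

Planning against a multiplicative-weights learner over many rounds is NP-hard [21]. Theorem 3 concerns a single gradient step in a zero-sum game, and it identifies the accuracy at which hardness begins.

## VI. Conclusion and Future Work

Without the PL condition, polynomial-sample learning of strictly competitive meta-Stackelberg games reaches accuracy of order $\eta^2$ against tabular Markov attackers and $\eta^3+\eta^2/N$ against portfolio attackers. In the worst case, neither order can be improved by more than a polylogarithmic factor.

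Our hard games are synthetic, and we do not know whether federated learning environments behave like them. It also remains open to remove the polylogarithmic gap, to find the best polynomial above the threshold, and to treat several adaptation steps.

## Appendix: Theoretical Proofs

### A. Proofs of Lemmas 1 and 2

By Assumption 2, $J$ and its first four $\theta$-derivatives are bounded by $C$ under every attack policy. Along a $\theta$-line, $\|\dot q\|_1\le B$ and $\|\dot X\|\le B$.

Along a $\phi$-line, $\dot X=0$. For a portfolio, $\dot q$ is a difference of two trajectory laws. For a Markov attacker,
$$\dot q=\sum_{t=1}^H(q^{(t)}-q),\tag{2}$$
where $q^{(t)}$ is the law when $\phi'$ replaces $\phi$ at step $t$ only.

In all cases, therefore, $\int\dot q=0$ and $\|\dot q\|_1\le C$. Moreover, the function $x\mapsto\frac{d}{dt}J(\theta_t+x,\phi_t)|_{t=0}$ and its first three derivatives are bounded by $C$.

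*Proof of Lemma 1.* Let $\Psi_t(x)=J(\theta_t+\eta x,\phi_t)$ and $\Psi=\Psi_0$. The tensors $\nabla^2\Psi$, $\nabla^3\Psi$ and $\nabla^2\dot\Psi$ are $O(\eta^2)$. Since $\hat g$ has mean $g$ and variance at most $B^2/N$, Taylor's theorem gives
$$\mathbb E\Psi(\hat g)=\Psi(g)+O(\eta^2/N),\qquad\mathbb E\dot\Psi(\hat g)=\dot\Psi(g)+O(\eta^2/N).$$
The first identity is the claim for values.

Put $W=(g+X_2+\dots+X_N)/N$, so that $\hat g=W+(X_1-g)/N$. The product rule and the symmetry of the $N$ trajectories give
$$\frac d{dt}\mathbb E\Psi_t(\hat g)=\mathbb E\dot\Psi(\hat g)+\mathbb E\langle\nabla\Psi(\hat g),\dot X_1\rangle+N\!\int\!\mathbb E\Big[\Psi\Big(W+\tfrac{X(\tau)-g}N\Big)-\Psi(W)\Big]\dot q(d\tau).\tag{3}$$
Subtracting $\Psi(W)$ is allowed because $\int\dot q=0$.

The vector $W$ is independent of the first trajectory, with mean $g$ and variance at most $B^2/N$. Thus $\mathbb E\nabla\Psi(W)=\nabla\Psi(g)+O(\eta^2/N)$. Expanding around $W$, the last two terms of (3) sum to
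$$\Big\langle\nabla\Psi(g),\ \mathbb E\dot X_1+\int X\,d\dot q\Big\rangle+O(\eta^2/N)=\langle\nabla\Psi(g),\dot g\rangle+O(\eta^2/N).$$
Since $\dot{\mathcal L}_0=\dot\Psi(g)+\langle\nabla\Psi(g),\dot g\rangle$, the claim follows. ∎

*Proof of Lemma 2.* By Lemma 1, it suffices to compare $S$ with $\mathcal L_0$. Let $D=\nabla^2_\theta J(\theta,\phi)$ and $\rho=\|\nabla_vS\|$. By (1),
$$\eta v=\eta g+\tfrac{2\eta^2}{\lambda}Dv+O(\eta^3+\rho).\tag{4}$$
In particular, $\eta^2\|v-g\|\le C(\eta^3+\rho)$. Since $\|v-\nabla J(\tilde\theta)\|\le2B$, we also have
$$\eta\|v-g\|^2\le2\eta\|v-\nabla J(\tilde\theta)\|^2+C\eta^3\le C(\eta^3+\rho).$$

For values, Taylor's theorem gives
$$S-\mathcal L_0=-\eta\|v-g\|^2+\tfrac{2\eta^2}\lambda v^\top Dv-\tfrac{\eta^2}2g^\top Dg+O(\eta^3).$$
For $\lambda=1$, the two middle terms are $O(\eta^2)$. For $\lambda=4$, their sum is $O(\eta^2\|v-g\|)$, which is at most $\eta\|v-g\|^2+C\eta^3$. Both claims about values follow.

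For derivatives, Taylor's theorem gives
$$\dot{\mathcal L}_0=\dot J+2\eta\langle\dot g,g\rangle+\eta^2\big(\dot g^\top Dg+\tfrac12g^\top\dot Dg\big)+O(\eta^3),$$
$$\dot S=\dot J+2\eta\langle\dot g,v\rangle+\tfrac{2\eta^2}\lambda v^\top\dot Dv+O(\eta^3).$$
Substitute (4) into $\dot S$, and replace $v$ by $g$ in the terms of order $\eta^2$. This yields
$$\dot S=\dot J+2\eta\langle\dot g,g\rangle+\tfrac{4\eta^2}\lambda\big(\dot g^\top Dg+\tfrac12g^\top\dot Dg\big)+O(\eta^3+\rho).$$
The difference from $\dot{\mathcal L}_0$ is $O(\eta^3+\rho)$ for $\lambda=4$ and $O(\eta^2+\rho)$ for $\lambda=1$. ∎

### B. Proof of Theorem 1

The next lemma justifies the conversion from a mixture to a Markov policy.

**Lemma 5.** *Fix a defense $\tilde\theta$ in the Markov model, and let $J^*=\min_\phi J(\tilde\theta,\phi)$.*

*(i) Suppose two mixtures have the same state–action occupancies against $\tilde\theta$, and hence the same value $J$. Then their defender gradients at $\tilde\theta$ differ by at most $2B(J-J^*)$.*

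*(ii) Every Markov policy satisfies $\langle\nabla_\phi J,\phi-\phi'\rangle\le H(J-J^*)$ for all $\phi'\in\Phi$.*

*Proof.* Let $V^*$ be the minimal value function, and let $A(s,b)=\mathbb E[r+V^*(s')\mid s,b]-V^*(s)\ge0$. By the performance difference identity [24], the expected remaining reward after any history equals $V^*$ at the current state plus the expected remaining sum of $A$.

Write $Z^t=\nabla\log\pi(a^t|s^t;\tilde\theta)$. Then
$$\nabla J=\mathbb E\sum_tZ^t\sum_{k\ge t}r^k=\mathbb E\sum_tZ^t\big(r^t+V^*(s^{t+1})\big)+\mathbb E\sum_kA(s^k,b^k)\sum_{t<k}Z^t .$$
The first term on the right depends only on the occupancies. The second has norm at most $B(J-J^*)$. This proves (i).

Part (ii) follows from (2), because every $q^{(t)}$ has value at least $J^*$. ∎

*Step 1: Cost.* For Markov attackers, minimizing $S$ is a finite episodic MDP. It is solved to expected error $\delta$ with $\mathrm{poly}(m,H,1/\delta)$ trajectories [16]. For portfolios, $S$ is affine in $\phi$. Running each library entry against $\theta$ and $\tilde\theta$ estimates its coefficients well enough with $\mathrm{poly}(m,1/\delta)$ trajectories. The total cost is therefore polynomial in $m$, $|\Xi|\le1/Q_{\min}$ and $1/\delta$.

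*Step 2: Progress.* Each $F_k(\cdot,\phi)$ is concave, and the gradient estimates are bounded by $C$ on $\Omega_k$. Projected online gradient ascent has average linearized regret $O(I^{-1/2})$ [15]. The estimation errors are bounded martingale differences, so they add $O(I^{-1/2})$ in expectation, uniformly over comparators in $\Omega_k$. Hence
$$\mathbb E\max_{\Omega_k}F_k(\cdot,\bar\phi_k)\le\mathbb E\frac1I\sum_iF_k(\omega^i,\phi^i)+C\delta\le\mathbb EV(\omega_{k+1})+C\delta .$$
The second inequality uses the choice of $\phi^i$ and Jensen's inequality for the concave function $\min_\phi F_k(\cdot,\phi)\le V$.

Define $\mathcal G_k=\max_{\Omega_k}F_k(\cdot,\bar\phi_k)-V(\omega_k)$. It is the sum of two nonnegative terms:
$$\mathcal G_k=\big[\max_{\Omega_k}F_k(\cdot,\bar\phi_k)-F_k(\omega_k,\bar\phi_k)\big]+\big[F(\omega_k,\bar\phi_k)-V(\omega_k)\big].\tag{5}$$
Telescoping gives $\mathbb E\mathcal G_k\le C\delta$ for uniform $k$. By Markov's inequality, $\mathcal G_k\le C\delta$ with probability at least $5/6$, after enlarging $C$. We work on this event and put $\delta'=\sqrt\delta/Q_{\min}$.

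*Step 3: Equilibrium of the surrogate.* The second term of (5) shows that each type's mixture minimizes $S$ to within $C\delta'$.

The first term and the $3\ell$-smoothness of $F_k$ give
$$\langle\nabla_\omega F(\omega_k,\bar\phi_k),\omega-\omega_k\rangle\le C\delta+\tfrac{3\ell}2\|\omega-\omega_k\|^2\qquad(\omega\in\Omega_k).$$
Moving $\theta$ by $\sqrt\delta(\theta'-\theta)$ shows that $\langle\nabla_\theta F,\theta'-\theta\rangle\le C\sqrt\delta$ for every $\theta'$ in Definition 1.

Next, move $v_\xi$ by a small constant multiple of $\nabla_{v_\xi}F$. By (1), the result is a convex combination of $v_\xi$ and a policy gradient, so it is feasible. This gives $\|\nabla_{v_\xi}F\|\le C\sqrt\delta$, and hence $\|\nabla_vS\|\le C\delta'$ for every type.

A mixture of portfolios is a portfolio. Since $S$ is affine in $\phi$, we get $\langle\nabla_\phi S,\phi_\xi-\phi'\rangle\le C\delta'$ for all $\phi'$.

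For Markov attackers, the conditional action probabilities of the mixture define a Markov policy with the same occupancies [17, Thm. 5.5.1]. The trajectory laws of this policy and of its empirical version differ in total variation by at most the $\ell_1$ error of the empirical occupancies. With $n'$ trajectories, that error has mean at most $\sqrt{mH/n'}$. Polynomially many trajectories thus make it at most $\delta$ for all types, with probability at least $5/6$.

When $\lambda=1$, the quantities $S$, $\nabla_\theta S$ and $\nabla_vS$ depend on the attack only through $J$ and $\nabla J$ at $\tilde\theta_\xi$. By Lemma 5(i), the conversion changes them by at most $C\delta'$. Lemma 5(ii) then gives $\langle\nabla_\phi S,\phi_\xi-\phi'\rangle\le C\delta'$ in this case too.

*Step 4: Transfer.* By Lemma 2, the output is a $C(\nu+\delta')$-meta-FOSE. Moreover, for every $\phi'$,
$$\mathcal L(\theta,\phi')\ge S(\theta,v_\xi,\phi')-C\nu\ge S(\theta,v_\xi,\phi_\xi)-C(\nu+\delta')\ge\mathcal L(\theta,\phi_\xi)-C(\nu+\delta').$$
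Taking $\delta$ to be a small constant multiple of $(\varepsilon Q_{\min})^2$ completes the proof. ∎

### C. Proofs of Lemmas 3 and 4

At $w=0$, the score of a sign is the sign itself. Each gadget coordinate of $X$ is therefore at most $1/2$ in size, and the adapted parameters stay where $\psi(w)=w$. For any two coordinates,
$$\mathbb E[\hat g_i\hat g_j]=(1-\tfrac1N)g_ig_j+\tfrac1N\mathbb E[X_iX_j].\tag{6}$$

*Proof of Lemma 3.* The gadget contributes
$$\tfrac18\Big[-\tfrac12+\tfrac{w_0}2+\sum_j\sigma_j(\alpha-w_0)w_j\Big]$$
to $J$. Hence $g_0=1/16$ and $g_j=\alpha\sigma_j/8$.

The coefficient of $a_0a$ in $r^2$ is $(1+\alpha)b/32$, so $\mathbb E[X_0X_j]=(1+\alpha)\sigma_j/32$. By (6),
$$\mathbb E[\hat g_0\hat g_j]=\frac{\sigma_j}{128}\Big(\alpha+\frac{4+3\alpha}N\Big).$$
Substituting $w=\eta\hat g$ and taking expectations gives $\Gamma=\mathrm{const}-\kappa\|\sigma\|^2$, where
$$\kappa=\frac{\eta^2}{1024}\Big(\alpha+\frac{4+3\alpha}N\Big)-\frac{\eta\alpha^2}{64}=\frac{\eta^3}{2^{16}}+\frac{(4+3\alpha)\eta^2}{2^{10}N}.\qquad∎$$

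*Proof of Lemma 4.* Fix a label and omit its index. Since $\mathbb E\bar b=w_1y$, we have $\mathbb Eb'=p+w_1ye$ and $\mathbb E[\bar bb']=e+w_1yp$. The label therefore contributes
$$\beta\big[w_1+w_2+(w_2-2h)(p+w_1ye)+\mu w_3(e+w_1yp)\big]$$
to $J$. Its gradient at zero is $\beta(1-2hye,\ 1+p,\ \mu e)$.

The squared reward is constant, so $\mathbb E[X_1X_2]=\mathbb E[X_1X_3]=0$. By (6), the label contributes $\beta G$ to $\Gamma$, where
$$\begin{aligned}G&=-2hp+h\big[(1-2hye)^2+(1+p)^2+\mu^2e^2\big]+(1-\tfrac1N)h^2(1-2hye)\,ye\,(1+p+\mu^2p)\\&=2h+hp^2+\chi h^2(e^2-ye)+(1-\tfrac1N)h^2yep+O(h^3).\end{aligned}$$
The remainder is a polynomial in $(y,p,e)$ of bounded degree with $O(h^3)$ coefficients, so its derivatives are also $O(h^3)$.

Apply the hypothesis to the feasible deviation $(p',e')=(0,y/2)$ at this label alone. It gives
$$2hp^2+2\chi h^2(e-y/2)^2\le\gamma+C(h^2|p|+h^3).$$
Now use $Ch^2|p|\le hp^2+C^2h^3/4$, together with $\gamma\le2\beta h^2$ and $h\le\beta$. We obtain $|p|+|e-y/2|\le C\sqrt\beta$. Therefore
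$$\partial_y\Gamma=\beta\big[-\chi h^2e+O(h^2|p|+h^3)\big]=-\gamma y+O(\gamma\sqrt\beta).\qquad∎$$

### D. Proof of Theorem 2

We use the following known result.

**Fact ([3, Thm. 6.1], with [5]).** *There are constants $c_0>0$ and $C_0\ge1$ such that the following holds for all large $d$. Consider functions $f:[-1,1]^{2d}\to[-1,1]$ for which $f$ and $\nabla f$ are 1-Lipschitz. Suppose a randomized algorithm finds, for every such $f$ and with probability at least $2/3$, a point $(x,y)$ with*
$$\langle\nabla_xf(x,y),x'-x\rangle\le d^{-C_0},\qquad\langle\nabla_yf(x,y),y-y'\rangle\le d^{-C_0}\tag{7}$$
*for all $x',y'\in[-1,1]^d$. Then it makes at least $2^{d^{c_0}}$ queries to $f$ or $\nabla f$ in the worst case.*

We have rescaled the cube and changed the sign of $f$. The statement in [3] does not mention randomization. Its proof is a chain of deterministic black-box reductions, with polynomial overhead, from finding a constant-accuracy fixed point of a 2-Lipschitz self-map of a cube in the $\ell_\infty$ norm [6]. Babichenko [5] proves the exponential bound for this fixed-point problem against randomized algorithms, with a larger absolute Lipschitz constant. A convex combination of the map with the identity reduces that constant to 2, which gives the form above.

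*Step 1: The game.* Given $f$, put $\delta=d^{-C_0-2}$ and $\beta=\delta^4$. The initial state $j$ is uniform on $[d]$. The attacker chooses a sign $b$, whose mean we call $y_j$. A fair coin then sends $(j,b)$ either to a gadget or to a *main state*.

- For portfolio attackers, the library consists of the two signs, and we use Gadget A. Here $\sigma_j=y_j/(2d)$, so Lemma 3 gives $\nabla_y\Gamma=-\gamma y$ with $\gamma=\kappa/(2d^2)$.
- For Markov attackers, we use Gadget B, with $\gamma$ as in Lemma 4.

Below, "poly" denotes a polynomial in $d$ that does not depend on $\eta$, $N$, $f$, or the parameters $\varsigma\le1\le M$ introduced next. In both cases, $\nu/\mathrm{poly}\le\gamma\le d^{-2}$.

On the cube $\mathcal C=[-1-2\delta,1+2\delta]^{2d}$, define $\tilde f(\zeta)=f(\zeta/(1+2\delta))$. For $\zeta=(x,z)\in\mathcal C$, let
$$P(\zeta,y)=\tilde f(x,z)-\frac{\|z\|^2}{2\delta}+\frac{\langle z,y\rangle}\delta .$$
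Extend $P$ to all $\zeta\in\mathbb R^{2d}$ by first projecting $\zeta$ onto $\mathcal C$.

The defense parameter is $\theta=(u,w)$, and we write $\zeta=u/M$. In a main state, the defender plays $a=\zeta+\varsigma\Lambda$, where $\Lambda$ has independent standard logistic coordinates. The game then ends with reward $2\gamma\delta P(a,db\,\mathbf e_j)$, where $\mathbf e_j$ is the $j$-th unit vector. This reward has size at most $10\gamma d\le1$. Finally, let
$$\Theta=\{(M\zeta,0):\zeta\in\mathcal Z\},\qquad\mathcal Z=[-1,1]^d\times[-1-\delta,1+\delta]^d .$$

The logistic log-density has bounded derivatives of orders one to four. Assumption 2 therefore holds with an absolute $B_0$ once $\varsigma M\ge\sqrt d$. Only the main reward depends on $f$, so any trajectory can be simulated with at most one query to $f$.

*Step 2: Adaptation barely affects the main states.* The parameters $u$ and $w$ are updated by disjoint sets of trajectories and affect disjoint rewards. Hence $\mathcal L=\mathcal L_{\rm main}(\zeta,y)+\Gamma(\phi)$ on $\Theta$.

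We claim that $1/\varsigma$ and $M$ can be chosen polynomial in $d$ so that
$$\Big|\frac d{dt}\big(\mathcal L_{\rm main}-\gamma\delta P\big)\Big|\le\gamma\beta\tag{8}$$
along every segment of $\mathcal Z\times[-1,1]^d$, parameterized by $t\in[0,1]$.

Since $P$ is affine in $y$, the main states contribute $\gamma\delta P_\varsigma$ to $J$, where $P_\varsigma(\zeta,y)=\mathbb EP(\zeta+\varsigma\Lambda,y)$. The functions $P$ and $\nabla_yP$ are poly-Lipschitz in $\zeta$ everywhere, and $\nabla_\zeta P$ is poly-Lipschitz inside $\mathcal C$. For $\zeta\in\mathcal Z$, Markov's inequality shows that $\zeta+\varsigma\Lambda$ leaves $\mathcal C$ with probability at most $\varsigma\cdot\mathrm{poly}$. Thus
$$\|\nabla(P_\varsigma-P)\|\le\varsigma\cdot\mathrm{poly}\quad\text{on }\mathcal Z\times[-1,1]^d.$$
Differentiating the logistic density also shows that $\nabla P_\varsigma$ is $(\mathrm{poly}/\varsigma)$-Lipschitz in $\zeta$ everywhere.

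Adaptation moves $\zeta$ by $\eta M^{-2}$ times the batch average of $Y=R\,\nabla_\zeta\log\pi$. Along a segment, $\|Y\|$ and $\|\dot q\|_1$ are at most $\mathrm{poly}/\varsigma$, and $\|\dot Y\|\le\mathrm{poly}/\varsigma^2$.

Apply identity (3) with $Y$ in place of $X$ and with $\Psi_t(\cdot)=P_\varsigma(\zeta_t+\eta M^{-2}\,\cdot\,,y_t)$. Its first term differs from $\dot P_\varsigma$ by at most $\mathrm{poly}/(\varsigma M)^2$. Since $\Psi$ is $(\mathrm{poly}/M^2)$-Lipschitz, the other two terms obey the same bound, uniformly in $N$.

The left side of (8) is therefore at most $\gamma\delta\,(\varsigma+(\varsigma M)^{-2})\cdot\mathrm{poly}$. Choosing first $\varsigma$ and then $M$ proves the claim.

*Step 3: Decoding an equilibrium.* Let $\Delta\ge1$ be a polynomial bound on the diameters of $\Theta$ and $\Phi$. Take an $\varepsilon$-meta-FOSE with $\varepsilon\le\gamma\beta/\Delta$. By convexity of these sets, no feasible deviation gains more than $\gamma\beta$ to first order.

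For the defender, (8) gives
$$\langle\nabla_\zeta P,\zeta'-\zeta\rangle\le2\delta^3\qquad(\zeta'\in\mathcal Z).\tag{9}$$
We have $\nabla_zP=\nabla_z\tilde f-(z-y)/\delta$. The point $z'=y+\delta\nabla_z\tilde f$ is feasible and satisfies $z'-z=\delta\nabla_zP$. So (9) yields
$$\|\nabla_z\tilde f-(z-y)/\delta\|\le2\delta,\qquad\text{and hence}\qquad\|z-y\|\le2\delta.\tag{10}$$
Deviating in $x$ alone gives $\langle\nabla_x\tilde f,x'-x\rangle\le2\delta^3$.

For the attacker, $\|\nabla_y\Gamma+\gamma y\|_\infty\le C\gamma\delta^2$. This is immediate for Gadget A. For Gadget B it follows from Lemma 4, because $\mathcal L_{\rm main}$ does not depend on $(p,e)$.

Since $\gamma\delta\nabla_yP=\gamma z$, deviating in $y$ alone and using (8) gives
$$\langle z-y,y-y'\rangle\le2\beta+Cd\delta^2\qquad(y'\in[-1,1]^d).$$
Together with (10), this shows that $\langle\nabla_z\tilde f,y-y'\rangle\le Cd\delta$.

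Finally, (10) and the smoothness of $f$ give $\|\nabla\tilde f(x,z)-\nabla f(x,y)\|\le C\sqrt d\,\delta$. Both expressions in (7) are therefore at most $Cd\delta$, which is below $d^{-C_0}$ for large $d$.

*Step 4: Counting.* There is an absolute $C_1$ such that $\gamma\beta/\Delta\ge\nu d^{-C_1}$ and $m,n,\operatorname{diam}\Theta\le d^{C_1}$. Given $K$, set $d=\lfloor K^{1/C_1}\rfloor$. An algorithm that finds a $(\nu/K)$-meta-FOSE then solves (7) with at most one query per trajectory. By the Fact, it uses at least $2^{d^{c_0}}\ge2^{K^c}$ trajectories in the worst case. ∎

### E. Proof of Theorem 3

We reduce from Multicolored Clique, which is NP-hard and is W[1]-hard in the number of colors [22]. The input is a graph with $k\ge3$ color classes, and the question is whether some clique contains one vertex of each color. We may assume that every two classes are joined by an edge.

The initial state is a uniformly random pair of colors. The attacker selects an edge between those two classes; the $i$-th library entry selects the $i$-th such edge, counted cyclically. With probability $1/2$, the game ends with no reward. Otherwise it enters Gadget A with $b=1$, labeled by a uniformly random endpoint of the edge. By Lemma 3,
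$$\mathcal L(0,\phi)=\mathrm{const}-\kappa\|\sigma(\phi)\|^2 .$$

The vector $\sigma$ is linear in $\phi$, so $\mathcal L(0,\cdot)$ is concave. Any policy can therefore be rounded in polynomial time, one initial state at a time, to a deterministic policy that is no worse for the attacker.

For a deterministic policy, $\sigma_v=n_v/(2k(k-1))$, where $n_v$ counts the selected edges at the vertex $v$. Within each class, the numbers $n_v$ sum to $k-1$. Hence $\sum_vn_v^2=k(k-1)^2$ if the selected edges form a clique, and the sum is smaller by at least 2 otherwise.

The corresponding difference in $\mathcal L$ exceeds $\kappa/(2k^4)\ge2^{-17}\nu/k^4$. With $K=2^{17}k^4$, rounding a $(\nu/K)$-best response therefore produces a multicolored clique whenever one exists. Since $K$ is a polynomial in $k$ alone, both assertions follow. ∎
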